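# The Price of Unknown Future Graphs in Stochastic Bandits with Side-Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual bandits with a general function class and time-varying feedback graphs, and ask how much a learner loses by not knowing the graphs still to come. The benchmark for a graph sequence is the minimax regret of a learner who is given that whole sequence in advance. With $K$ actions, the optimal ratio to this benchmark is $K^{1/5}$, up to logarithmic factors. An algorithm that runs in polynomial time and makes $O(\log T)$ calls to an offline least squares oracle attains this ratio on every sequence of strongly observable directed graphs. No algorithm does better, even if the graphs are disjoint unions of cliques and change only once. More generally, we determine the optimal ratio for every bound on the independence numbers and every length of lookahead.

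## 1 Introduction

In many bandit applications, one action reveals the rewards of several others. A feedback graph records which ones, and the graph can change while the rewards stay stationary. For example, the links of a social network can change faster than the tastes of its members. Gong and Zhang [11] model this by a stochastic contextual bandit in which the graph $G_t$ is shown at the start of round $t$. They emphasize that a learner should not need advance information about the graphs.

Their analysis treats the graphs as identically distributed. We keep their protocol, allow an arbitrary graph sequence, and ask what advance information would be worth. Stationary rewards make observations storable: a learner who knows that some actions will become hard to observe can observe them now. Existing bounds, of the form $\sqrt{\sum_t\alpha(G_t)\log|\mathcal F|}$ for a function class $\mathcal F$, do not depend on the order of the graphs and cannot measure this effect.

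We therefore compare a learner, on each sequence, with the minimax regret for that particular sequence. Our contributions are the following, all up to factors polylogarithmic in $KT$.

1. We give an oracle-efficient algorithm that sees only the past and current graphs and is within a factor $K^{1/5}$ of the benchmark on every sequence. We prove a matching lower bound.

2. We determine the optimal factor $\rho(K,\alpha)$ when all independence numbers are at most $\alpha$. Its exponent is piecewise linear in $\log_K\alpha$, with infinitely many pieces.

3. If the learner sees a window of $W$ graphs, the optimal factor is $\min\{\rho(K,\alpha),T/W\}$. For unrestricted graphs, a perfect forecast of the next $T/K^{1/5}$ rounds thus gives no worst-case improvement.

### 1.1 Related Work

Feedback graphs were introduced in [15], and their stochastic version in [5]. For a fixed graph and adversarial losses, minimax rates are given in [2, 3] and, for all horizons, in [14]. The use of suboptimal but informative actions is central to [4, 14]. For changing graphs, the bounds of [3, 8, 16] use the largest or the average independence number, or related quantities. Graphs with independent random edges are treated in [10]. To our knowledge, the ratio to the minimax regret of a given sequence has not been studied for stochastic rewards.

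Among contextual results, Zhang et al. [20] obtain regret $\tilde O(\sqrt{\sum_t\alpha(G_t)\,\mathrm{Reg}_{\rm Sq}})$ from an online regression oracle with regret $\mathrm{Reg}_{\rm Sq}$. They allow adversarial contexts, which we do not. Gong and Zhang [11] state a bound in terms of $\mathbb E[\alpha(G)]$ with an offline oracle. Bounds of this type can exceed our benchmark by a factor of order $\sqrt K$ (Section 4). The value of information for later contexts is studied, with a fixed graph, in [12] and, under cross-learning, in [18].

Our proofs borrow several ideas. The induction comparing true and estimated regret follows Simchi-Levi and Xu [17]. Replaying the past for the current context is due to Xu and Zeevi [19]. Our scheduler resembles the threshold-greedy algorithms for streaming set cover [6, 9]. The lower bounds use the product construction of [1] and a second-moment argument for a hidden random expert, as in [7, 13]. The main new step is to show that small regret on a known sequence forces a chain of time windows, each of which acts as one pass of a covering algorithm.

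## 2 Problem Formulation

There are $K\ge2$ actions, forming the set $\mathcal A$, and $T\ge4$ rounds. A sequence $\mathbf G=(G_1,\dots,G_T)$ of directed graphs on $\mathcal A$ is fixed before play. Each graph is *strongly observable*: every vertex has a self-loop or an incoming edge from every other vertex. Let $\mathcal N_t(v)$ be the out-neighborhood of $v$ in $G_t$. Let $\alpha_t$ be the independence number of $G_t$, ignoring loops and directions.

In round $t$ the learner sees a context $x_t$, plays $a_t$, and observes $y_{t,a}$ for all $a\in\mathcal N_t(a_t)$. A learner has *lookahead* $W$ if it sees the graphs $G_s$ with $s\le t+W-1$ before choosing $a_t$. The protocol of [11] is $W=1$.

**Assumption 2.1 (realizability).** The pairs $(x_t,y_t)$ are i.i.d., with $x_t\sim\mathcal D$. Given $x_t$, the rewards $y_{t,a}\in[0,1]$ are independent, with means $f^*(x_t,a)$. The learner is given a class $\mathcal F$ of at most $N$ functions with values in $[0,1]$, and $f^*\in\mathcal F$.

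An *instance* is a class and a distribution satisfying this assumption. The offline oracle returns a member of $\mathcal F$ that minimizes the total squared error on all rewards observed so far. Define

$$
\mathsf R(\mathsf{Alg},\mathbf G)=\sup_{\text{instances}}\mathbb E\sum_{t=1}^T\Big(\max_af^*(x_t,a)-f^*(x_t,a_t)\Big),\qquad
\mathsf R^*(\mathbf G)=\inf_{\mathsf{Alg}}\mathsf R(\mathsf{Alg},\mathbf G).
$$

The infimum is taken separately for each $\mathbf G$, so the benchmark learner knows all the graphs.

**Definition 2.1.** The price of unknown future graphs is

$$
\mathrm{Price}(K,\alpha,W)=\inf_{\mathsf{Alg}\text{ with lookahead }W}\ \ \sup_{\mathbf G:\ \max_t\alpha_t\le\alpha}\ \frac{\mathsf R(\mathsf{Alg},\mathbf G)}{\mathsf R^*(\mathbf G)}.
$$

We assume $N\ge2K+1$ and $T\ge\ln N$ throughout. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide universal powers of $\ln(KT)$, and never powers of $\ln N$. With $d_q=2^q-q-1$, put

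$$
\rho(K,\alpha)=\min\Big\{K^{1/5},\ \inf_{q\ge3}\sqrt\alpha\,\big(K/\alpha^q\big)^{1/(2d_q)}\Big\},
$$

where $q$ ranges over integers. Letting $q\to\infty$ shows $\rho\le\sqrt\alpha$. For $\alpha\le K$, every term of the infimum is at least $\alpha^{1/4}$, because $d_q\ge2(q-1)$.

## 3 Algorithm Design and Regret Analysis

### 3.1 Algorithm design

The algorithm has two layers. A scheduler decides how to observe a shrinking set of candidate actions. A statistical layer supplies these sets, separately for each context. All ties are broken by a fixed rule.

**Schedulers.** A *scheduler* is a deterministic rule with an integer target $m$. It receives nested sets $A_1\supseteq A_2\supseteq\cdots$ of actions, one per round. In round $s$ it proposes an action $v_s$ or passes. Let $n_t(a)$ count the rounds $s\le t$ in which it proposes a $v_s$ with $a\in\mathcal N_s(v_s)$. Its *deficit* is

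$$
\Phi_0=Km,\qquad \Phi_t=\mathbf 1\{|A_t|\ge2\}\sum_{a\in A_t}(m-n_t(a))_+ .
$$

The deficit never increases. Our scheduler is greedy, and it leaves the candidate set only when this removes a $1/\beta$ fraction of the deficit.

> **Algorithm 1: GreedyCover** (target $m$, parameter $\beta\ge1$). In round $s$:
>
> 1. Let $U_s=\{a\in A_s:n_{s-1}(a)<m\}$. If $|A_s|\le1$ or $U_s=\emptyset$, pass.
> 2. Let $\Phi_s^-=\sum_{a\in U_s}(m-n_{s-1}(a))$.
> 3. If $\max_{v\in\mathcal A}|\mathcal N_s(v)\cap U_s|\ge\Phi_s^-/\beta$, propose a maximizer. Call this a *purchase*.
> 4. Otherwise propose a maximizer of $|\mathcal N_s(v)\cap U_s|$ over $v\in A_s$.

**Nested candidate sets.** Set

$$
J=\lceil\log_2T\rceil,\qquad \Lambda=\lceil1024J^2\ln(NT)\rceil,\qquad m_\ell=4^\ell\Lambda\quad(1\le\ell\le J).
$$

Time is divided into epochs $j=0,1,\dots$. Epoch $j$ uses an estimate $\hat f_j$, with $\hat f_0\equiv0$. Define

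$$
\hat\Delta_j(x,a)=\max_b\hat f_j(x,b)-\hat f_j(x,a),\qquad D_j(x,a)=\sum_{i=0}^j2^i\hat\Delta_i(x,a),
$$

and $A_j^k(x)=\{a:D_j(x,a)\le2^k\}$ for $0\le k\le J$. Summing over past epochs makes these sets decrease in $j$. This matters because a graph that has passed cannot be used for an action that later becomes attractive.

**Replay.** For each context $x$, let $C_{\ell,k}(x)$ be a virtual copy of the scheduler with target $m_\ell$. It runs from round 1 on the actual graphs, and receives the set $A_j^k(x)$ in every round of epoch $j$. Its counts record its own proposals, whether or not they were played. Its state can therefore be computed on demand.

> **Algorithm 2: Replay.** Start with $j=0$. In round $t$:
>
> 1. Draw $(\ell,k)\in\{1,\dots,J\}\times\{0,\dots,J\}$ with probability $2^{-k-1}/J$. With the remaining probability, draw nothing.
> 2. If a pair is drawn and $C_{\ell,k}(x_t)$ makes a proposal in round $t$, play it. Otherwise play a maximizer of $\hat f_j(x_t,\cdot)$.
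> 3. If $C_{j+1,k}(x_s)$ has deficit zero after round $t$ for all $s\le t$ and all $k$, increase $j$ by one, set $\tau_j=t$, and obtain $\hat f_j$ from the oracle.

For $j<J$ we have $A_j^J(x)=\mathcal A$, so step 3 forces $\tau_{j+1}\ge m_{j+1}$. Since $m_J>T$, the epoch index stays below $J$. With GreedyCover, the algorithm thus uses fewer than $J$ oracle calls and $\mathrm{poly}(K,T)$ other operations and function evaluations.

### 3.2 Regret analysis

Call a scheduler *$(P,\Gamma)$-good for $\mathbf G$* if, for every target $m\in\{m_1,\dots,m_J\}$ and every nested sequence of sets:

- at most $P$ proposals satisfy $v_s\notin A_s$;
- for all $t\le T$, $\Phi_t>0$ implies $t^2\le\Gamma m$.

**Proposition 3.1.** With a $(P,\Gamma)$-good scheduler, Algorithm 2 has expected regret at most $P+2+(J+2)(2+2J\sqrt{\Gamma\Lambda})$ on every instance.

Next we extract a covering property from the benchmark. Let $M=\lfloor\ln N/\ln(2K+1)\rfloor$.

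**Lemma 3.1 (coverage certificate).** Let $R>\mathsf R^*(\mathbf G)$ and $H=2^{13}R^2/M$. Suppose $\emptyset\ne U\subseteq S\subseteq\mathcal A$, $|S|\ge2$ and $32R\le t\le T$. There are distributions $p_1,\dots,p_t$ on $\mathcal A$ with

$$
\sum_{s\le t}p_s(\mathcal A\setminus S)\le4R,\qquad
\sum_{s\le t}\sum_vp_s(v)\,|\mathcal N_s(v)\cap U|\ge\frac{4t^2}{H}\,|U|.
$$

Moreover, $H\ge T$.

In particular $\mathsf R^*(\mathbf G)=\tilde\Omega(\sqrt{T\ln N})$. For the upper bounds, fix $R=2\mathsf R^*(\mathbf G)$, the corresponding $H$, and $\kappa=1+4R/\beta$.

The first $t^2/H$ rounds can supply only a quarter of the coverage in Lemma 3.1. The rest must come later, and GreedyCover makes progress in that later window.

**Lemma 3.2 (one window).** For GreedyCover with target $m\ge M$, any real $0<w\le T$, and $w'=w^2/H$,

$$
\Phi_{\lceil w\rceil}\le\frac{\kappa m}{w'}\,\Phi_{\lceil w'\rceil}.
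$$

Chaining these windows gives the upper bound.

**Theorem 3.1.** For every $\mathbf G$ with $\max_t\alpha_t\le\alpha\le K$, Algorithm 2 with GreedyCover has expected regret

$$
\tilde O\Bigg(\beta+\min\Bigg\{\max_{t\le T}\,t\sqrt{\frac{\ln N}{\sum_{s\le t}1/\alpha_s}},\ \ (\kappa KT\ln N)^{1/4}\sqrt R,\ \ \sqrt\kappa\,\rho(K,\alpha)\,R\Bigg\}\Bigg).\tag{1}
$$

With $\beta=\rho(K,\alpha)\sqrt{T\ln N}$, this is $\tilde O(\rho(K,\alpha)\,\mathsf R^*(\mathbf G))$. In particular, $\beta=K^{1/5}\sqrt{T\ln N}$ requires no information about the graphs and gives regret $\tilde O(K^{1/5}\mathsf R^*(\mathbf G))$ on every sequence.

By Cauchy–Schwarz, the first entry of the minimum is at most $\sqrt{\sum_t\alpha_t\ln N}$. The choice $\beta=1$ therefore also refines the usual independence-number rate.

**Optimality.** The lower bound uses only undirected disjoint unions of cliques, with all self-loops. We call these *clique-groups*, after the similar graphs used in [11].

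**Theorem 3.2.** Let $128\le X\le b_0/2$ and $b_k=b_0(X/b_0)^{2^k-1}$. Suppose that

$$
\prod_{k\ge0}\max\{1,b_k\}\le K,\qquad W\le T/\sqrt X,\qquad T\ge b_0\ln N.
$$

There is a finite family of sequences of clique-groups, with independence numbers at most $b_0$, such that:

1. every sequence in the family has $\mathsf R^*(\mathbf G)=\tilde O(\sqrt{b_0T\ln N/X})$;
2. every learner with lookahead $W$ has $\mathsf R(\mathsf{Alg},\mathbf G)=\tilde\Omega(\sqrt{b_0T\ln N})$ on some sequence in the family.

If $W=1$ and $b_2\le1$, the graph changes only once.

Together, the two theorems lead to our main result.

**Theorem 3.3.** For $2\le\alpha\le K$, $1\le W\le T$ and $T\ge\alpha\ln N$,

$$
\mathrm{Price}(K,\alpha,W)=\tilde\Theta\big(\min\{\rho(K,\alpha),\,T/W\}\big).
$$

In particular, $\mathrm{Price}(K,K,1)=\tilde\Theta(K^{1/5})$.

The first three pieces of $\rho$ are as follows.

| Range of $\alpha$ | $\rho(K,\alpha)$ |
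|---|---|
| $K^{3/5}\le\alpha\le K$ | $K^{1/5}$ |
| $K^{7/17}\le\alpha\le K^{3/5}$ | $(K\alpha)^{1/8}$ |
| $K^{15/49}\le\alpha\le K^{7/17}$ | $(K\alpha^7)^{1/22}$ |

**Remark 3.1.** Suppose the learner is told the single number $R$ and sets $\beta=R$. The second entry in (1) is then, up to a constant, the geometric mean of $R$ and the bandit rate $\sqrt{KT\ln N}$. Theorem 3.2 with $K^{3/5}\le b_0\le K/128$ and $X=K/b_0$ shows that this geometric mean cannot be improved when $R/\sqrt{T\ln N}$ is of order between $K^{1/10}$ and $\sqrt K$.

## 4 Examples

In this section we suppress logarithms, including $\ln N$.

**Stored observations.** Let the first $T/2$ graphs be complete, and let the others have only self-loops. The usual bound $\sqrt{\sum_t\alpha_t}$ is of order $\sqrt{KT}$. The first entry of (1), with $\beta=1$, gives the correct order $\sqrt T$.

**A community dissolves.** Take $K=n^5$ actions in $n^2$ communities of size $n^3$. For the first $T/n$ rounds, each community is a clique. Then one community breaks into isolated vertices, and all the others merge into one clique. This is Theorem 3.2 with $b_0=n^3$ and $X=n^2$.

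A learner who knows which community will dissolve can collect about $T/n$ observations of each of its members beforehand. Its regret is of order $\sqrt{nT}$ in each phase. A learner who does not know collects about $T/n^3$ observations per member before the change, and about as many afterwards. Its regret is of order $\sqrt{n^3T}$. The ratio is $n=K^{1/5}$.

## 5 Conclusion

We have determined, up to logarithmic factors, the minimax value of knowing future feedback graphs, as a function of the number of actions, the independence number and the lookahead.

Several questions remain. Our benchmark is a worst case over instances, and a version involving the gaps and disagreement coefficients of [11] may have a different exponent. The learner that attains the factor $T/W$ is not claimed to be efficient. Finally, our covering argument needs strong observability, so weakly observable graphs would require a new argument.

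## References

[1] A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.

[2] N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.

[3] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. SIAM J. Comput., 2017.

[4] S. Buccapatnam, A. Eryilmaz, N. Shroff. Stochastic bandits with side observations on networks. SIGMETRICS, 2014.

[5] S. Caron, B. Kveton, M. Lelarge, S. Bhagat. Leveraging side observations in stochastic bandits. UAI, 2012.

[6] A. Chakrabarti, A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. SODA, 2016.

[7] Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.

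[8] A. Cohen, T. Hazan, T. Koren. Online learning with feedback graphs without the graphs. ICML, 2016.

[9] Y. Emek, A. Rosén. Semi-streaming set cover. ICALP, 2014.

[10] E. Esposito, F. Fusco, D. van der Hoeven, N. Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. NeurIPS, 2022.

[11] X. Gong, J. Zhang. Stochastic graph bandit learning with side-observations. arXiv:2308.15107.

[12] B. Hao, T. Lattimore, C. Qin. Contextual information-directed sampling. ICML, 2022.

[13] S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS, 2024.

[14] T. Kocák, A. Carpentier. Online learning with feedback graphs: The true shape of regret. ICML, 2023.

[15] S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.

[16] C. Rouyer, D. van der Hoeven, N. Cesa-Bianchi, Y. Seldin. A near-optimal best-of-both-worlds algorithm for online learning with feedback graphs. NeurIPS, 2022.

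[17] D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.

[18] Y. Wen, Y. Han, Z. Zhou. Stochastic contextual bandits with graph feedback: From independence number to MAS number. arXiv:2402.18591.

[19] Y. Xu, A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.

[20] M. Zhang, Y. Zhang, O. Vrousgou, H. Luo, P. Mineiro. Practical contextual bandits with feedback graphs. NeurIPS, 2023.

## Appendix A. Proofs

### A.1 Notation and high-probability events

Fix $\mathbf G$, an instance and a scheduler. Write $\mathbb E_x$ for integration over a fresh $x\sim\mathcal D$, and $\mathbb E_{s-1}$ for expectation given the first $s-1$ rounds.

Let $o_s(x,a)$ be the probability that Algorithm 2 observes $a$ in round $s$, given the past and $x_s=x$. Put $Q_t=\sum_{s\le t}o_s$. Let $\mathcal E_j$ be the set of contexts $x$ for which some copy $C_{j,k}(x)$ has positive deficit after round $\tau_j$.

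**Lemma A.1.** With probability at least $1-2/T$, every epoch $j\ge1$ satisfies

$$
\mathbb E_x\max_aQ_{\tau_j}(x,a)\big(\hat f_j-f^*\big)^2(x,a)\le3\ln(NT),\qquad
\mathcal D(\mathcal E_j)\le\frac{(J+1)\ln(NT)}{m_j}.
$$

*Proof.* Fix $f\in\mathcal F$. Let $Z_s$ be its squared error minus that of $f^*$ on the rewards observed in round $s$. Let $Y_s=\sum_{a\in\mathcal N_s(a_s)}(f-f^*)^2(x_s,a)$. Given the past, $x_s$ and $a_s$, Hoeffding's lemma and independence of the rewards bound the expectation of $e^{-Z_s}$ by $e^{-Y_s/2}\le1-\min\{Y_s,1\}/3$. Hence

$$
\exp\Big(\sum_{s\le t}\big(\tfrac13\mathbb E_{s-1}\min\{Y_s,1\}-Z_s\big)\Big)
$$

is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ it stays below $NT$ for all $t$ and $f$. A least squares minimizer has $\sum_sZ_s\le0$. Also,

$$
\mathbb E_{s-1}\min\{Y_s,1\}\ge\mathbb E_x\max_ao_s(x,a)(f-f^*)^2(x,a).
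$$

Summing over $s$ proves the first claim.

The set $\mathcal E_j$ is determined by the tuple $(\tau_1,\dots,\tau_j,\hat f_1,\dots,\hat f_{j-1})$, and there are at most $(NT)^J$ such tuples. Suppose that the set given by a fixed tuple has mass above $(J+1)\ln(NT)/\tau_j$. Then it misses all of $x_1,\dots,x_{\tau_j}$ with probability at most $(NT)^{-J-1}$. The realized set does miss them, by step 3. A union bound and $\tau_j\ge m_j$ give the second claim. ∎

### A.2 Prediction error and proof of Proposition 3.1

Let $\pi^*$ be greedy for $f^*$. For a policy $\pi$, set

$$
r(\pi)=\mathbb E_x[f^*(x,\pi^*(x))-f^*(x,\pi(x))],\qquad \hat r_j(\pi)=\mathbb E_x\hat\Delta_j(x,\pi(x)).
$$

**Lemma A.2.** On the event of Lemma A.1, every epoch $j$ and every policy $\pi$ satisfy

$$
|\hat r_j(\pi)-r(\pi)|\le\tfrac12\big(r(\pi)+2^{-j}\big).
$$

*Proof.* The case $j=0$ holds because $\hat r_0=0$ and $r\le1$. Let $j\ge1$, and assume the claim for earlier epochs. Put $e=\hat f_j-f^*$, $z=2^jr(\pi)$, and

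$$
\bar D(x)=1+D_{j-1}(x,\pi(x))+D_{j-1}(x,\pi^*(x)),\qquad \Psi(x)=\max_aQ_{\tau_j}(x,a)\,e(x,a)^2.
$$

By induction,

$$
\mathbb E_x\bar D\le1+\sum_{i<j}\big(\tfrac32\,2^ir(\pi)+1\big)\le J(1+z).
$$

Consider $x\notin\mathcal E_j$ with $\pi(x)\ne\pi^*(x)$. Let $k$ be the least index for which $A_{j-1}^k(x)$ contains both actions. Then $2^k\le2\bar D(x)$. This set has at least two elements and $C_{j,k}(x)$ has deficit zero, so both actions have count at least $m_j$ in that copy. Step 1 of the algorithm then gives, for both actions,

$$
Q_{\tau_j}(x,a)\ge\frac{m_j}{2^{k+1}J}\ge\frac{m_j}{4J\bar D(x)},\qquad\text{so}\qquad |e(x,a)|\le2\sqrt{J\bar D(x)\Psi(x)/m_j}.
$$

Let $\mathrm{err}(\pi)=\mathbb E_x[e(x,\pi(x))-e(x,\pi^*(x))]$. Contexts where the two policies agree contribute zero. Cauchy–Schwarz, Lemma A.1 and the choice of $\Lambda$ give

$$
|\mathrm{err}(\pi)|\le2\mathcal D(\mathcal E_j)+4\sqrt{\frac{3J^2(1+z)\ln(NT)}{4^j\Lambda}}
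\le\Big(\frac1{512}+\frac{\sqrt3}8\Big)2^{-j}(1+z)\le\frac{2^{-j}+r(\pi)}4 .
$$

Now use the identity $\hat r_j(\pi)-r(\pi)=\hat r_j(\pi^*)-\mathrm{err}(\pi)$. For the greedy policy $\hat\pi$ of $\hat f_j$, it gives $0\le\hat r_j(\pi^*)=\mathrm{err}(\hat\pi)-r(\hat\pi)\le2^{-j}/4$. Substituting this into the identity for a general $\pi$ completes the induction. ∎

*Proof of Proposition 3.1.* For each fixed $x$, each copy makes at most $P$ proposals outside its current set. The context $x_t$ is independent of the past, and the sampling weights sum to at most one. So the expected number of such proposals actually played is at most $P$. We charge one unit of regret for each, and replace it by the greedy action in the rest of the accounting.

An action in $A_j^k(x)$ has $\hat\Delta_j\le2^{k-j}$. After the replacement, a round of epoch $j$ therefore uses a mixture of policies with estimated regret at most

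$$
\sum_{\ell,k}\frac{2^{-k-1}}J\,2^{k-j}=(J+1)2^{-j-1}.
$$

By Lemma A.2, its true regret is at most $(J+2)2^{-j}$ on the good event.

If rounds $t-1$ and $t$ both lie in epoch $j$, some copy with target $m_{j+1}$ had positive deficit after round $t-1$. Hence epoch $j$ has at most $1+2^{j+1}\sqrt{\Gamma\Lambda}$ rounds. Summing over $j<J$ gives $(J+2)(2+2J\sqrt{\Gamma\Lambda})$. The complement of the good event contributes at most $2$. ∎

### A.3 The coverage certificate

We use Pinsker's inequality, the chain rule for relative entropy, and the bound $\mathrm{kl}(\frac12,\frac12\pm\epsilon)\le4\epsilon^2$ for $\epsilon\le\frac14$. Histories include the learner's random bits.

*Proof of Lemma 3.1.* Fix a learner with $\mathsf R(\mathsf{Alg},\mathbf G)\le R$, and put $\epsilon=8R/t\le1/4$. Take $M$ equally likely contexts and Bernoulli rewards. Each context has one of the following types.

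- Type $0$: actions in $S$ have mean $1/2$, and all others have mean $0$.
- Type $(a,\pm)$, for $a\in U$: as in type $0$, except that $a$ has mean $1/2\pm\epsilon$.

The class of all type assignments has size at most $(2K+1)^M\le N$. Draw the types independently, giving type $0$ probability $1/2$ and the other types equal probabilities.

Some context $x$ contributes at most $R/M$ to the Bayes regret of the first $t$ rounds. Let $\mathbb P_\vartheta$ be the law conditional on $x$ having type $\vartheta$, and let $c_\vartheta$ be the contribution of $x$ under this law. Then

$$
c_0\le\frac{2R}M,\qquad \frac1{|U|}\sum_{a\in U}(c_{a,+}+c_{a,-})\le\frac{4R}M.\tag{2}
$$

Define $p_s(v)=\mathbb P_0(a_s=v\mid x_s=x)$. Since $c_0=\frac1{2M}\sum_sp_s(\mathcal A\setminus S)$, the first inequality of the lemma follows.

Let $n_a=\sum_{s\le t}\sum_vp_s(v)\mathbf 1\{a\in\mathcal N_s(v)\}$. Over the first $t$ rounds, $\mathrm{KL}(\mathbb P_0\|\mathbb P_{a,\pm})\le4\epsilon^2n_a/M$. The total variation distance is thus at most $\delta_a=\epsilon\sqrt{2n_a/M}$. Because $x_s$ is independent of the past,

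$$
|\mathbb P_{a,\pm}(a_s=a\mid x_s=x)-p_s(a)|\le\delta_a.
$$

Under $(a,+)$, every action other than $a$ costs at least $\epsilon$. Under $(a,-)$, the action $a$ costs $\epsilon$, since $|S|\ge2$. Therefore $c_{a,+}+c_{a,-}\ge(\epsilon t/M)(1-2\delta_a)$.

Let $\bar n$ be the average of $n_a$ over $U$. By (2) and Jensen's inequality, $4R\ge8R(1-2\epsilon\sqrt{2\bar n/M})$. Thus $\bar n\ge M/(32\epsilon^2)=4t^2/H$, which is the second inequality.

Finally, if $T\ge32R$, take $t=T$ and use $\bar n\le T$ to get $H\ge T$. Otherwise $H>8T^2/M\ge T$, since $M\le\ln N\le T$. ∎

### A.4 Upper bounds

Let $\lambda=\ln(Km_J)=O(\ln(KT))$. In a round where GreedyCover does not pass, let $g_s=|\mathcal N_s(v_s)\cap U_s|$. Then $\Phi_s=\Phi_s^--g_s$ and $\Phi_s^-\le\Phi_{s-1}$. If $\Phi_t>0$, no round up to $t$ is a pass. We record three facts.

**(F1)** By the selection rule, every action $v$ satisfies

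$$
|\mathcal N_s(v)\cap U_s|\le g_s+\mathbf 1\{v\notin A_s\}\,\Phi_s^-/\beta.
$$

**(F2)** There are at most $1+\beta\lambda$ purchases. Each one multiplies the deficit by at most $1-1/\beta$, and the deficit is at least $1$ before the last one.

**(F3)** We have $g_s\ge\max\{1,\Phi_s^-/(3\alpha_sm)\}$. Indeed, $|A_s|\ge2$ and strong observability imply that some member of $A_s$ observes a member of $U_s$. By Turán's theorem, the underlying simple graph on $U_s$ has average degree at least $|U_s|/\alpha_s-1$. Some vertex of $U_s$ has at least half that many out-neighbors in $U_s$. Hence $3g_s\ge2g_s+1\ge|U_s|/\alpha_s\ge\Phi_s^-/(\alpha_sm)$.

*Proof of Lemma 3.2.* Let $t=\lceil w\rceil$ and $t'=\lceil w'\rceil$. Since $H\ge T$, we have $t'\le t$. The claim is immediate if $w'\le m$ or $\Phi_t=0$. Otherwise $t'\le2w'$ and $t^2\ge Hw'>HM$, so $t\ge32R$.

Apply Lemma 3.1 to $S=A_t$ and $U=\{a\in A_t:n_t(a)<m\}$. For all $s\le t$ we have $S\subseteq A_s$ and $U\subseteq U_s$. Bound each of the first $t'$ rounds by $|U|$, and use (F1) for the others:

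$$
4w'|U|\le t'|U|+\sum_{s=t'+1}^t\Big(g_s+p_s(\mathcal A\setminus S)\frac{\Phi_{t'}}\beta\Big)\le2w'|U|+\kappa\Phi_{t'}.
$$

The claim follows from $\Phi_t\le m|U|$. ∎

*Proof of Theorem 3.1.* Fix a target $m$ and suppose $\Phi_t>0$. We bound $t^2/m$ in three ways.

**Step 1: independence numbers.** By (F3), $1\le Km\exp(-\sum_{s\le t}1/(3\alpha_sm))$. Hence

$$
\sum_{s\le t}\frac1{\alpha_s}\le3\lambda m,\qquad\text{so}\qquad \frac{t^2}m\le\Gamma_1:=3\lambda\max_{u\le T}\frac{u^2}{\sum_{s\le u}1/\alpha_s}.\tag{3}
$$

**Step 2: chaining windows.** Let $w_0=t/2$ and $w_{k+1}=w_k^2/H$. Every round up to $t$ has gain at least one, so $\Phi_{\lceil w_0\rceil}\ge1+\lfloor t/2\rfloor\ge w_0$. Applying Lemma 3.2 $q-1$ times, and bounding the last deficit by $Km$, gives

$$
\prod_{k=0}^{q-1}\frac{w_k}m\le\kappa^{q-1}K.
$$

Put $\gamma=w_0/H$ and $X=w_1/m$, so that $t^2/m=4HX$ and $w_k/m=X\gamma^{2^k-2}$. The inequality becomes

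$$
X^q\gamma^{\,d_q-q}\le\kappa^{q-1}K.\tag{4}
$$

For $q=2$ and $q=3$, it reads

$$
X^2\le\kappa K\gamma,\qquad X^3\le\kappa^2K/\gamma.
$$

The first of these, with $\gamma\le T/H$, gives $t^2/m\le\Gamma_2:=4\sqrt{\kappa KTH}$. Their product gives $X^5\le\kappa^3K^2$, which is the source of the exponent $1/5$.

By (3), $t\le3\lambda\alpha m$, so $X=\gamma w_0/m\le2\lambda\alpha\gamma$. For $q\ge3$ the exponent $d_q-q$ is positive, and (4) yields

$$
X^{d_q}\le\kappa^{q-1}K(2\lambda\alpha)^{d_q-q}.
$$

Together these bounds give $X\le2\kappa\lambda\rho^2$, where $\rho=\rho(K,\alpha)$. So $t^2/m\le\Gamma_3:=8\kappa\lambda\rho^2H$.

GreedyCover is therefore $(1+\beta\lambda,\min_i\Gamma_i)$-good. Since $\Lambda=\tilde O(\ln N)$ and $H\Lambda=\tilde O(R^2)$, Proposition 3.1 proves (1).

**Step 3: tuning without knowing $R$.** Let $\beta=\rho\sqrt{T\ln N}$, which is $\tilde O(\rho R)$. Write $R=u\sqrt{T\ln N}$.

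- If $u\le\rho$, then $\kappa\le5$, and the third entry of (1) is $O(\rho R)$.
- If $u>\rho=K^{1/5}$, then $\kappa\le5u/\rho$. The second entry is $R(\kappa K/u^2)^{1/4}\le R(5K/\rho)^{1/4}=O(\rho R)$.
- If $u>\rho$ and $\rho<K^{1/5}$, then $\rho\ge\alpha^{1/4}$. The first entry is at most $R\sqrt\alpha/u\le\rho R$.

For $\alpha=K$, every term of the infimum defining $\rho$ is at least $K^{1/4}$, so $\rho(K,K)=K^{1/5}$. ∎

### A.5 Proof of Theorem 3.2

**Parameters.** Let $q$ be the least index with $b_q\le1$. Since $b_1=X$, we have $q\ge2$. Since $X/b_0\le1/2$, we have $b_0>2^{2^{q-1}-1}$. Together with $b_0\ge256$, this gives $q=O(\ln K)$ and $b_0\ge32q$. Put

$$
m_*=T/b_0,\qquad w_k=m_*b_k,\qquad H_*=b_0T/X,\qquad B_k=\lceil b_k/2\rceil.
$$

Then $b_k/2\le B_k\le b_k$ for $k<q$, and

$$
m_*\ge\ln N\ge1,\qquad w_0=T,\qquad w_k^2=H_*w_{k+1},\qquad w_q\le m_*,\qquad W^2\le H_*m_*.
$$

**The graphs.** Label $\prod_{k<q}B_k\le K$ of the actions by strings $z=(z_{q-1},\dots,z_0)$ with $z_k\in\{1,\dots,B_k\}$. The family is indexed by prefixes $h=(h_{q-1},\dots,h_1)$. For $1\le k\le q$, let $V_k$ be the set of strings with $z_i=h_i$ for all $k\le i<q$. Thus $V_q$ contains all strings, and $V_1=\{(h,u):1\le u\le B_0\}$.

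The sequence $\mathbf G^h$ consists of stages $k=q-1,\dots,0$, in that order, and is truncated at round $T$.

- Stage $k$ lasts $\lceil w_k\rceil\le2w_k$ rounds. Its graph splits $V_{k+1}$ into $B_k$ *inner* cliques according to $z_k$. All remaining actions form one *outer* clique. For $k\ge1$, the set $V_k$ is one of the inner cliques.
- Consecutive stages are separated by a *buffer* of $W-1$ rounds. Its graph splits all strings into $B_0$ cliques according to $z_0$. Unlabeled actions join the first clique.

Every independence number is at most $B_0+1\le b_0$. If $q=2$ and $W=1$, there is only one change.

**Step 1: a learner who knows $h$.** To *serve* a clique means to propose one of its members in the current set $A_s$, and to pass if there is none. In stage $k$, the scheduler cycles through three tasks:

1. serve $V_k$ (or pass if $k=0$);
2. serve the outer clique;
3. serve the next inner clique in cyclic order.

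It passes during buffers. It never proposes an action outside $A_s$.

Suppose $\Phi_t>0$. Then some $a\in A_t$ has $n_t(a)<m$. This action belonged to every earlier set, so its clique has been served fewer than $m$ times. We bound the number $u$ of rounds spent up to time $t$ in each stage or buffer.

- *First stage.* Here $u\le3b_{q-1}m$ and $u\le2w_{q-1}$. So $u^2\le6mw_{q-1}^2/m_*\le6H_*m$.
- *A buffer.* The first stage is complete, so $w_{q-1}\le3b_{q-1}m$, that is, $m_*\le3m$. So $u^2\le W^2\le3H_*m$.
- *A later stage $k$ with $a\in V_{k+1}$.* Task 1 of the completed stage $k+1$ gives $w_{k+1}\le3m$. So $u^2\le4w_k^2\le12H_*m$.
- *A later stage $k$ with $a\notin V_{k+1}$.* Task 2 gives $u\le3m$. So $u^2\le3Tm\le3H_*m$.

There are fewer than $2q$ stages and buffers, so the scheduler is $(0,48q^2H_*)$-good. Proposition 3.1 gives $\mathsf R^*(\mathbf G^h)=\tilde O(\sqrt{H_*\ln N})$, which is the first claim.

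**Step 2: a learner with lookahead $W$.** Draw $h$ uniformly. All rewards below are Bernoulli, and neither the class nor the context distribution depends on $h$. Let $\mathbb P_0$ be the law when all rewards are fair coins.

During stage $k\ge1$, the buffer ensures that the visible graphs depend only on $h_{k+1},\dots,h_{q-1}$. Under $\mathbb P_0$, the action is therefore independent of $h_k$. It observes a member of $V_1$ only if it lies in $V_k$, which has probability at most $1/B_k$. In any other round, an action observes at most one member of $V_1$.

Set $\eta_t=1/B_k$ in stage $k\ge1$, and $\eta_t=1/B_0$ otherwise. Then

$$
1+\sum_t\eta_t\le1+4(q-1)m_*+2m_*\le\mu:=4qm_*\le T/8.\tag{5}
$$

**Step 3: small classes, $N<KT^6$.** Use one context. The class contains, for each string, the function that gives this string mean $1/2+\epsilon$ and all other actions mean $1/2$, where $\epsilon=1/(8\sqrt\mu)$. Let the best action be $(h,\theta)$, with $\theta$ uniform, and let $O$ count its observations.

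By Step 2, $\mathbb E_0O\le\mu$. The relative entropy of $\mathbb P_0$ with respect to the true joint law of $h$, $\theta$ and the history is at most $4\epsilon^2\mu=1/16$. Pinsker's inequality gives $\mathbb EO\le\mu+T/4\le T/2$. Playing an action also observes it, so the regret is at least $\epsilon T/2=\Omega(\sqrt{b_0T/q})$. This proves the second claim, since here $\ln N=O(\ln(KT))$.

**Step 4: large classes, $N\ge KT^6$.** We now need to gain a factor $\sqrt{\ln N}$ without letting the rewards reveal $h$. Random signs achieve this.

Let $I=\lfloor N/K\rfloor\ge T^6$, $\nu=\lceil8\mu\rceil$ and $\epsilon=\sqrt{\ln I/(8\nu)}\le1/4$. A context is a list $(\theta_i,\sigma_i)_{i\le I}$ of independent uniform elements of $\{1,\dots,B_0\}\times\{\pm1\}$. The class consists of the at most $KI\le N$ functions

$$
f_{h',i}(x,a)=\tfrac12+\epsilon\sigma_i\mathbf 1\{a=(h',\theta_i)\},
$$

where $h'$ ranges over all prefixes. Let $\mathbb P_i$ be the law with $h$ uniform and $f^*=f_{h,i}$. In each round, call $(h,\theta_i)$ *the action of $i$*. Let $O_{i,t}$ count the rounds up to $t$ in which it is observed. We claim that

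$$
\frac1I\sum_i\mathbb E_i\min\{O_{i,T},\nu\}\le\mu.\tag{6}
$$

Let $\chi_{i,t}$ indicate that $O_{i,t-1}<\nu$ and that the action of $i$ is observed in round $t$. Thus $\sum_t\chi_{i,t}=\min\{O_{i,T},\nu\}$. Put $\xi_{t,u}=2y_{t,(h,u)}-1$. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$, stopped when $O_{i,t}$ reaches $\nu$, is

$$
L_{i,t}=\prod_{s\le t}\big(1+2\epsilon\,\sigma_i(x_s)\,\xi_{s,\theta_i(x_s)}\,\chi_{i,s}\big).
$$

Under $\mathbb P_0$, both $L_{i,t}$ and $L_{i,t}^2(1+4\epsilon^2)^{-\min\{O_{i,t},\nu\}}$ are martingales with mean one. Hence $\mathbb E_0L_{i,t}^2\le e^{4\epsilon^2\nu}=\sqrt I$.

Fix a round $t$, and let $c_i=L_{i,t-1}\mathbf 1\{O_{i,t-1}<\nu\}/I$. These weights are independent of $x_t$, and they satisfy

$$
\mathbb E_0\sum_ic_i\le1,\qquad \mathbb E_0\sum_ic_i^2\le I^{-1/2}\le T^{-3}.
$$

The martingale $\bar L_t=I^{-1}\sum_iL_{i,t}$ has increment

$$
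\bar L_t-\bar L_{t-1}=2\epsilon\sum_{u:\,(h,u)\in\mathcal N_t(a_t)}\xi_{t,u}\sum_{i:\,\theta_i(x_t)=u}c_i\,\sigma_i(x_t).
$$

To bound its second moment, first average over the independent coins $\xi_{t,u}$. Then extend the resulting sum of squares to all $u$, which removes the dependence on $a_t$. Finally average over the fresh signs $\sigma_i(x_t)$. The result is at most $4\epsilon^2\,\mathbb E_0\sum_ic_i^2\le T^{-3}$. By orthogonality of the increments, $\mathbb E_0|\bar L_t-1|\le1/T$ for all $t\le T$.

The indicator $\chi_{i,t}$ is determined before the rewards of round $t$ are drawn. On $\{O_{i,t-1}<\nu\}$, the stopped ratio $L_{i,t-1}$ is the true likelihood ratio. Therefore

$$
\frac1I\sum_i\mathbb E_i\chi_{i,t}=\mathbb E_0\sum_ic_i\mathbf 1\{(h,\theta_i(x_t))\in\mathcal N_t(a_t)\}.
$$

In a stage $k\ge1$, the right side is at most $\mathbb E_0[\bar L_{t-1}\mathbf 1\{a_t\in V_k\}]\le\eta_t+1/T$.

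In any other round, it is at most $\mathbb E_0\max_uS_u$, where $S_u=\sum_{i:\theta_i(x_t)=u}c_i$. Given the weights, each $S_u$ has mean $\sum_ic_i/B_0$, and the variances of the $S_u$ sum to at most $\sum_ic_i^2$. So

$$
\mathbb E_0\max_uS_u\le1/B_0+T^{-3/2}\le\eta_t+1/T.
$$

Summing over $t$ and using (5) proves (6).

Now draw $i$ uniformly. By (6) and Markov's inequality, $O_{i,T}\ge\nu$ has probability at most $1/8$. Hence $\mathbb EO_{i,T}\le\mu+T/8\le T/4$. In each round with $\sigma_i=+1$, the learner loses $\epsilon$ unless it plays, and so observes, the action of $i$. Its regret, averaged over $h$ and $i$, is therefore at least

$$
\epsilon\big(T/2-\mathbb EO_{i,T}\big)\ge\epsilon T/4=\Omega\big(\sqrt{b_0T\ln I/q}\big).
$$

Since $\ln N\le\ln I+\ln(2K)$, this is $\tilde\Omega(\sqrt{b_0T\ln N})$. Some pair $(h,i)$ attains at least the average. ∎

### A.6 Proof of Theorem 3.3

**Upper bound.** Theorem 3.1 gives the factor $\tilde O(\rho(K,\alpha))$, even with $W=1$.

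For the factor $T/W$, note that the learner knows $G_1,\dots,G_W$ before round 1. The minimax regret of this prefix is positive and at most $\mathsf R^*(\mathbf G)$. For $W$ rounds, run a learner whose regret on the prefix is at most twice the minimax value. In each later round, draw $s$ uniformly from $\{1,\dots,W\}$ and apply the decision rule of round $s$, with the history it had then, to the current context. Contexts are i.i.d., so the expected regret of such a round equals the average over the first $W$ rounds. The total is at most $2(T/W)\mathsf R^*(\mathbf G)$.

**Lower bound.** Put

$$
X=\tfrac12\min\{\rho(K,\alpha),T/W\}^2,\qquad b_0=\min\{\alpha,K^{3/5}\}.
$$

The price is at least one, so we may assume $X\ge128$. Since $\rho^2\le\min\{\alpha,K^{2/5}\}$, we have $X\le b_0/2$. The conditions on $W$ and $T$ in Theorem 3.2 also hold. It remains to check the product condition.

Let $q$ be the least index with $b_q\le1$. The product equals $X^{d_q}b_0^{\,q-d_q}$.

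- If $q=2$, this is $Xb_0\le K^{2/5}K^{3/5}=K$.
- If $q\ge3$, then $b_2=X^3/b_0^2>1$. Hence $b_0<K^{3/5}$, and so $b_0=\alpha$. The definition of $\rho$ gives $X^{d_q}\le K\alpha^{d_q-q}$, so the product is again at most $K$.

Theorem 3.2 now gives $\mathrm{Price}(K,\alpha,W)=\tilde\Omega(\sqrt X)=\tilde\Omega(\min\{\rho(K,\alpha),T/W\})$. ∎
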